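# Differentially Private Multiway Cut in Almost-Linear Time: A Smoothed Shifting Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an almost-linear-time algorithm for multiway cut under pure edge-level differential privacy. For every fixed $\gamma>0$, on a weighted graph with $n$ vertices and $k$ terminals, it returns a partition of expected cost at most $(g_k+\gamma)\mathsf{OPT}+O(n\log k/\varepsilon)$. Here $g_k\le1.2787$ is the integrality gap of the simplex relaxation. The additive error is optimal, and the ratio is optimal up to $\gamma$ under the Unique Games Conjecture. The algorithm of Chandra, Dinitz, Fan and Zou has additive error $\tilde O(nk/\varepsilon)$ and solves a linear program exactly.

Our main tool is a smoothing of the relaxation that adapts to degrees and weights. One edge has little effect on the gradient and Hessian of the smoothed objective, and polylogarithmically many minimum-cost flow computations minimize it. The same algorithm attains the optimal error $\Theta(n\sqrt{(\log k)/\rho})$ under $\rho$-concentrated differential privacy.

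## 1 Introduction

The edges of a graph often record sensitive relationships. Edge-level differential privacy protects them by requiring that a unit change in one edge weight barely affect the output distribution. We consider the problem of privately outputting a *multiway cut*: a partition of the vertices that separates $k$ given terminals and cuts little weight.

Dalirrooyfard, Mitrović and Nevmyvaka [DMN] obtained ratio $2$ and additive error $\tilde O(n/\varepsilon)$ from $O(\log k)$ private minimum $s$-$t$ cuts. With modern flow algorithms, this takes almost-linear time.

Chandra, Dinitz, Fan and Zou [CDFZ] lowered the ratio to $1.2965$, with expected additive error $O(nk\log k/\varepsilon)$. Their *shifting mechanism* adds noise between terminals and non-terminals, and then solves the simplex relaxation of [CKR] exactly. They also proved a lower bound of $\Omega(n\log k/\varepsilon)$ for $k\le n/2$. Their hard instances have $\mathsf{OPT}=0$, so the bound holds at every ratio.

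Private synthetic graphs offer another route. Improving on [EKK+], Liu and Meng [LM] release a graph that preserves all cuts up to a factor $1\pm\gamma$ and an additive $O(n\log n/(\gamma\varepsilon))$. A partition costs twice the expected weight of the cut formed by a random union of its parts, so their guarantee transfers to multiway cut. This route provides only approximate privacy, and it solves a sequence of semidefinite programs.

Thus the only fast algorithm among these has ratio $2$. One cannot simply put a fast approximate solver into the shifting mechanism, because the solver's choice among near-optimal solutions may reveal an edge.

> *Question: Can private multiway cut be solved with the **best possible ratio** and **optimal additive error** in **almost-linear time**?*

### 1.1 Our results

We answer this question positively. Let $m$ be the number of edges, and let $g_k$ be the integrality gap of the simplex relaxation with $k$ terminals. The rounding of [BHPZ] shows that $g_k\le1.2787$.

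**Theorem 1 (Informal).** *For every fixed $\gamma>0$, there is an $(\varepsilon,0)$-differentially private algorithm for multiway cut with expected cost at most $(g_k+\gamma)\mathsf{OPT}+O(n\log k/\varepsilon)$. When the weights and $1/\varepsilon$ are polynomially bounded, its expected running time is $(m+n)^{1+o(1)}$ for all $k$.*

Compared with the main theorem of [CDFZ], this removes a factor $k$ from the error and replaces exact linear programming by an almost-linear-time computation. Under the Unique Games Conjecture, ratios below $g_k$ are NP-hard [MNRS]. An additive term does not avoid this hardness, since the weights can be scaled up.

With a different noise scale, the algorithm is also optimal under zero-concentrated differential privacy (zCDP).

**Theorem 2 (Informal).** *Under $\rho$-zCDP, the same ratio and running time are achievable with additive error $O(n\sqrt{(\log k)/\rho})$. For $4\le k\le n/2$ and $\rho\le1/4$, every $\rho$-zCDP algorithm has additive error $\Omega(n\sqrt{(\log k)/\rho})$.*

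**Table 1.** Private multiway cut, for fixed $\gamma$ and inverse-polynomial $\delta$.

| Reference | Privacy | Ratio | Additive error | Time |
|---|---|---|---|---|
| Exponential mechanism | pure | $1$ | $O(n\log k/\varepsilon)$ | exponential |
| [DMN] | pure | $2$ | $\tilde O(n/\varepsilon)$ | almost linear |
| [CDFZ] | pure | $1.2965$ ($1.2787$ with [BHPZ]) | $O(nk\log k/\varepsilon)$ | polynomial (LP) |
| [LM] with [BHPZ] | $(\varepsilon,\delta)$ | $1.2787+\gamma$ | $O(n\log n/\varepsilon)$ | polynomial (SDPs) |
| **Theorem 1** | pure | $g_k+\gamma$ | $O(n\log k/\varepsilon)$ | almost linear |
| **Theorem 2** | $\rho$-zCDP | $g_k+\gamma$ | $O(n\sqrt{(\log k)/\rho})$ | almost linear |

Our hidden constants depend on $\gamma$. We do not optimize them, and the one in the running time is very large.

## 2 Preliminaries

The vertex set $V$ and the terminals $T=\{t_1,\dots,t_k\}$, with $k\ge2$, are public. The weights $w_{uv}\ge0$ are private, and a non-edge has weight zero.

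**Definition 3 (Edge-level privacy).** Two weight vectors are *neighboring* if they differ on one pair, by at most $1$. An algorithm $\mathcal A$ is *$\varepsilon$-DP* if $\Pr[\mathcal A(w)\in S]\le e^\varepsilon\Pr[\mathcal A(w')\in S]$ for all neighbors $w,w'$ and events $S$. It is *$\rho$-zCDP* if, for all neighbors and all $\alpha>1$, the order-$\alpha$ Rényi divergence between $\mathcal A(w)$ and $\mathcal A(w')$ is at most $\rho\alpha$.

Appendix B lists the standard facts about these notions that we use.

**Definition 4 (Multiway cut).** A multiway cut is a labeling $V\to[k]$ that gives $t_i$ the label $i$. Its cost is the total weight of the pairs with different labels. The minimum cost is $\mathsf{OPT}$.

For a vector $z$, write $z(A)=\sum_{i\in A}z_i$ and $N(z)=\max_A|z(A)|$. Then $N$ is a norm with $N(z)\le\|z\|_1\le2N(z)$. On the probability simplex $\Delta_k$ we have $N(x-y)=\frac12\|x-y\|_1$. Define
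$$\mathcal E(x)=\sum_{\{u,v\}}w_{uv}N(x_u-x_v).$$
The simplex relaxation minimizes $\mathcal E(x)$ over $x\in\Delta_k^V$ with $x_{t_i}=\mathbf e_i$. Its value is $\mathsf{LP}\le\mathsf{OPT}$. The gap $g_k$ is the least number such that $\mathsf{OPT}\le g_k\mathsf{LP}$ on all instances with $k$ terminals. Adding isolated terminals shows that $g_k$ is nondecreasing in $k$.

We write $\|\cdot\|$ for the Euclidean norm and $a^+=\max\{a,0\}$. Real arithmetic, elementary functions, and sampling a uniform or Laplace variable each take unit time.

**Fact 5.** *For every $K$ there is a map $\pi:\mathbb R^K\to\Delta_K$ that fixes $\Delta_K$ and satisfies $N(\pi(y)-\pi(y'))\le N(y-y')$.*

*Proof.* For $i<K$, let the $i$-th prefix sum of $\pi(y)$ be $\min\{1,y_1^++\dots+y_i^+\}$. Give the remaining mass to coordinate $K$. This map is continuous and piecewise affine. On each piece, $\pi(y)(A)$ equals $y(A')$ or $1-y(A')$ for some fixed set $A'$. Summing over the pieces along the segment from $y$ to $y'$ gives the bound. ∎

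## 3 The Smoothed Shifting Mechanism and Its Analysis

### 3.1 Problem formalization

We first allow only a constant number of labels. Fix $K\ge2$ and $\tau\in(0,1/10]$. Hidden constants in this section depend only on $K$ and $\tau$.

Given a public coloring $c:T\to[K]$, we pin each terminal at $x_t=\mathbf e_{c(t)}$. Let $\mathsf{LP}_c$ be the minimum of $\mathcal E$ over pinned $x\in\Delta_K^V$. Summing the coordinates in each color class shows that $\mathsf{LP}_c\le\mathsf{LP}$.

**Theorem 6.** *Let $\varepsilon\in(0,1]$, and let $U\ge2$ be a public upper bound on the weights. There is an $\varepsilon$-DP algorithm that outputs a pinned $y\in(\mathbb R^K)^V$ with*
$$\mathbb E[\mathcal E(y)]\le(1+6\tau)\mathsf{LP}_c+O(n/\varepsilon).$$
*It runs in time $(m+n)^{1+o(1)}\operatorname{polylog}(U/\varepsilon)$.*

Pairs of terminals contribute equally to $\mathcal E(y)$ and $\mathsf{LP}_c$, so we discard them in this section. Put $V^\circ=V\setminus T$.

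### 3.2 Technical overview

As in [CDFZ], we add a random linear term to the objective. If the objective $F$ is smooth, the density of the minimizer is determined by $\nabla F$ and $\det\nabla^2F$. This is the objective perturbation analysis of [CMS]. One edge changes the gradient by $O(1)$, so the difficulty lies in the determinant.

Smoothing an edge at scale $\ell$ costs about $\ell$ per unit weight and produces curvature up to $1/\ell$. A regularizer of strength $1/\varepsilon$ per vertex hides that curvature only if $\ell=\Omega(1)$. The smoothing error would then be proportional to the total weight.¹ Two changes avoid this.

* **Springs.** We put a weak quadratic penalty on every edge, at a cost of $\tau\mathsf{LP}_c$. A vertex of degree $d$ then has curvature $\Omega(d)$, even when its neighbors move. Its edges can therefore be smoothed at scale $1/(\varepsilon d)$, which costs $O(1/\varepsilon)$ per vertex.
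* **Layers.** The spring argument uses only the first $O(1/\varepsilon)$ units of each weight. We divide the rest into layers with decreasing smoothing scales. New weight in one layer is hidden by the curvature of the full layer below it.

We also choose the smoothing so that its Hessian is within a logarithmic factor of a multiple of the identity. The dual problem then approximately separates into $K$ single-commodity flow problems. This allows iterative refinement in the manner of Chen and Ye [CY]. A final, very small perturbation hides the solver's error, as in [INS+].

¹ The privacy proof in [CDFZ] uses no smoothing and is written out for a weight increase. We do not see how to extend it to a weight decrease at a fractional optimum, and we do not rely on it.

### 3.3 The mechanism

Fix an even integer $q$ with $2^{K/q}\le1+\tau$. Let $p=\lceil\log_2(8KnU^2)\rceil$ and $r(z)=\sqrt{1+\|z\|^2}$. Our smooth substitute for $N$ on $\mathbb R^K$ is
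$$\psi(z)=\Big(1+\sum_{A\subseteq[K]}z(A)^q\Big)^{1/q}+\tau\,r(z)^{1+1/p}.$$
The following properties are proved in Appendix C.1.

**Lemma 7.** *There is a constant $C_0\ge1$, depending only on $K$ and $\tau$, such that:*

1. *If $r(z)\le2^p$, then $N(z)\le\psi(z)\le2+(1+5\tau)N(z)$ and $\|\nabla\psi(z)\|_\infty\le C_0$.*
2. *For all $z$, $\frac\tau p\,r(z)^{1/p-1}I\preceq\nabla^2\psi(z)\preceq C_0\,r(z)^{1/p-1}I$.*
3. *For all $z$, $\nabla^2\psi(4z)\preceq C_0\nabla^2\psi(z)$.*

Let $\lambda=C_1/\varepsilon\ge1$ for a sufficiently large constant $C_1$. Let $h(a)=a\ln a+(1-a)\ln(1-a)$, so that $-1\le h\le0$ and $h''\ge4$ on $(0,1)$. Put $I_0=[0,\lambda]$ and $I_j=[2^{j-1}\lambda,2^j\lambda]$ for $j\ge1$.

> **Algorithm 1: The smoothed shifting mechanism**
>
> 1. **Degrees.** For $v\in V^\circ$, let $d_v=\sum_u\min\{w_{uv},\lambda\}$. Let $\tilde d_v$ be $d_v+\mathrm{Lap}(\lambda)$, clamped to $[\lambda,n\lambda]$. Define $\ell_{uv}=\sum_{a\in\{u,v\}\cap V^\circ}\lambda/\tilde d_a$.
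> 2. **Layers.** Let $w^{(j)}_{uv}$ be the length of $[0,w_{uv}]\cap I_j$, and let $\ell^{(j)}_{uv}=4^{-j}\ell_{uv}$.
> 3. **Springs.** Set $b_{uv}=\min\{w_{uv},\lambda\}$. Then, for each $v\in V^\circ$, add $(\tilde d_v-d_v)^+$ to $b_{vt_1}$.
> 4. **Objective.** For $x\in(0,1)^{V^\circ\times[K]}$, with terminals pinned, define
> $$F_w(x)=\sum_{\{u,v\},j}w^{(j)}_{uv}\ell^{(j)}_{uv}\,\psi\!\left(\frac{x_u-x_v}{\ell^{(j)}_{uv}}\right)+\frac\tau2\sum_{\{u,v\}}b_{uv}\|x_u-x_v\|^2+\lambda\sum_{v\in V^\circ,\,i}h(x_{v,i}).$$
> 5. **Solving.** Draw independent $Z_{v,i}\sim\mathrm{Lap}(\lambda)$, and let $X$ minimize $F_w(x)+\langle Z,x\rangle$. Compute $\tilde X$ with $\|\tilde X-X\|_1\le\zeta:=1/(n^2U)$.
> 6. **Output.** Add independent $\mathrm{Lap}(\zeta\lambda)$ noise to each non-terminal coordinate of $\tilde X$, and return the result $y$.

There are $O(n+m\log U)$ nonzero layers and springs, and only these are stored. A nonzero layer has $2^j\le2U$, so $\ell^{(j)}_{uv}\ge1/(4nU^2)$. Hence every argument $z$ of $\psi$ in a nonzero term of $F_w$ satisfies $r(z)\le2^p$.

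### 3.4 Analysis: Proof of Theorem 6

#### 3.4.1 Privacy analysis

**Lemma 8.** *Fix any $\tilde d\in[\lambda,n\lambda]^{V^\circ}$, any neighbors $w,w'$, and any $x$. Let $H=\nabla^2F_w(x)$ and $H'=\nabla^2F_{w'}(x)$. Then*
$$\|\nabla F_{w'}(x)-\nabla F_w(x)\|_1=O(1)\qquad\text{and}\qquad\det H'\le e^{O(1/\lambda)}\det H.$$

*Proof.* Suppose the weights differ on $\{u,v\}$. The layer weights change by at most $1$ in total. Among the springs, only $b_{uv}$, $b_{ut_1}$ and $b_{vt_1}$ can change, by at most $3$ in total. The gradient bound follows from Lemma 7(1). Also, $F_{w'}-F_w$ depends only on $x_u$ and $x_v$, so $H'-H$ has rank at most $2K$.

Take a direction $\xi$, extended by zero on the terminals, and put $Q=\xi^\top H\xi$. Every term of $F_w$ is convex, so we may drop terms when bounding $Q$ from below.

For $a\in V^\circ$ we have $\sum_{a'}b_{aa'}\ge\tilde d_a$, and $b_{aa'}\le\lambda$ whenever $a'\in V^\circ$. Keeping only the springs at $a$ and the $h$-terms of the other vertices gives
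$$Q\ge\tau\sum_{a'\ne a}b_{aa'}\big(\|\xi_a-\xi_{a'}\|^2+\|\xi_{a'}\|^2\big)\ge\frac\tau2\,\tilde d_a\|\xi_a\|^2.$$
Consequently,
$$\|\xi_u-\xi_v\|^2\le2\|\xi_u\|^2+2\|\xi_v\|^2\le\frac{4\ell_{uv}}{\tau\lambda}\,Q.\tag{1}$$

Let $Q_j$ be the second derivative, in direction $\xi$, of one unit of weight in layer $j$ of $\{u,v\}$. By Lemma 7(2) and (1),
$$Q_0\le C_0\|\xi_u-\xi_v\|^2/\ell_{uv}=O(Q/\lambda).$$
By Lemma 7(3), $Q_{j+1}\le4C_0Q_j$ for all $j$.

If $w'_{uv}\le w_{uv}$, no layer gains weight. Otherwise let $j$ be the first layer that is not full under $w$. Every $I_j$ has length at least $\lambda\ge1$, so the new weight lies in layers $j$ and $j+1$. If $j=0$, then $Q_0+Q_1=O(Q/\lambda)$. If $j\ge1$, the full layer $j-1$ gives $Q\ge\lambda Q_{j-1}$, and again $Q_j+Q_{j+1}=O(Q/\lambda)$.

The changed springs add $O(\|\xi_u\|^2+\|\xi_v\|^2)$. This is $O(Q/\lambda)$ because $H\succeq\lambda I$.

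Therefore $H'\preceq(1+O(1/\lambda))H$. At most $2K$ eigenvalues of $H^{-1/2}H'H^{-1/2}$ differ from $1$, and the determinant bound follows. ∎

The vector $(d_v)$ has $\ell_1$-sensitivity $2$, so $\tilde d$ is $(2/\lambda)$-DP. Fix its value.

The function $F_w$ is smooth, with a positive definite Hessian. The derivative $h'$ diverges at $0$ and $1$, while the other terms have bounded gradients. So for each $Z$ there is a unique $X$ in the open cube with $Z=-\nabla F_w(X)$, and this correspondence is a diffeomorphism. The density of $X$ is therefore
$$(2\lambda)^{-K|V^\circ|}\exp\!\big(-\|\nabla F_w(x)\|_1/\lambda\big)\,\det\nabla^2F_w(x).$$
By Lemma 8, $X$ is $O(1/\lambda)$-DP. It remains so after the noise of Step 6 is added.

For each $Z$, replacing $X$ by $\tilde X$ changes the conditional density of $y$ by a factor in $[e^{-1/\lambda},e^{1/\lambda}]$. This adds at most $2/\lambda$ to the privacy loss. The total loss is $O(1/\lambda)$, which is at most $\varepsilon$ when $C_1$ is large enough.

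#### 3.4.2 Utility analysis

Let $x^*$ attain $\mathsf{LP}_c$, and extend $F_w$ continuously to the closed cube. Lemma 7(1) and the optimality of $X$ give
$$\mathcal E(X)\le F_w(X)+Kn\lambda\le F_w(x^*)+\|Z\|_1+Kn\lambda.$$

To bound $F_w(x^*)$, we use three facts:

* $\|x^*_u-x^*_v\|^2\le2N(x_u^*-x_v^*)\le2$;
* $\sum_j4^{-j}w^{(j)}_{uv}\le2\min\{w_{uv},\lambda\}$;
* $\sum_{\{u,v\}}\min\{w_{uv},\lambda\}\,\ell_{uv}=\lambda\sum_{v\in V^\circ}d_v/\tilde d_v$.

Together with Lemma 7(1), they yield
$$F_w(x^*)\le(1+6\tau)\mathsf{LP}_c+4\lambda\sum_{v\in V^\circ}\frac{d_v}{\tilde d_v}+\tau\sum_{v\in V^\circ}(\tilde d_v-d_v)^+.$$

Now $\mathbb E|\tilde d_v-d_v|\le2\lambda$, and $d_v/\tilde d_v\le1+|\tilde d_v-d_v|/\lambda$. Also $\mathbb E\|Z\|_1\le Kn\lambda$. Hence $\mathbb E[\mathcal E(X)]\le(1+6\tau)\mathsf{LP}_c+O(n\lambda)$.

Passing from $X$ to $y$ increases each expected distance by $O(\zeta\lambda)$. The total weight is at most $1/\zeta$, so this adds only $O(\lambda)$.

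#### 3.4.3 Running time analysis

It remains to implement Step 5. We use the following result.

**Theorem 9 ([BCK+, Theorem 1.1]).** *An exact minimum-cost flow on $m$ arcs, with integer demands, capacities and costs of absolute value at most $W\ge2$, can be computed deterministically in time $m^{1+o(1)}\log^2W$.*

A piecewise-linear approximation, given in Appendix C.2, extends it to convex costs.

**Lemma 10.** *Let $W\ge2$ and $\beta\in(0,1)$. Suppose each of $m$ arcs has a closed interval of allowed flows that contains $0$ and lies in $[-W,W]$. Suppose its cost is convex, $W$-Lipschitz and zero at $0$, and can be evaluated within $2^{-b}$ in time $\operatorname{poly}(b,\log W)$. Let $\Phi^*\le0$ be the minimum cost of a feasible circulation. Then a feasible circulation of cost at most $\Phi^*/2+\beta$ can be found deterministically in time $m^{1+o(1)}\operatorname{polylog}(W/\beta)$.*

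**Lemma 11.** *For every $\tilde d$ and $Z$, the vector $\tilde X$ can be computed deterministically in time $(m+n)^{1+o(1)}\operatorname{polylog}(U/\varepsilon)$.*

*Proof.* **The dual problem.** View each nonzero layer and spring as an arc $e=(u,v)$ that contributes $\omega_e\varphi_e(x_u-x_v)$ to $F_w$.

* For a layer, $\omega_e=w^{(j)}_{uv}$ and $\varphi_e(z)=\ell_e\psi(z/\ell_e)$, where $\ell_e=\ell^{(j)}_{uv}$. The convex conjugate is $\varphi_e^*=\ell_e\psi^*$.
* For a spring, $\omega_e=\tau b_{uv}$ and $\varphi_e=\varphi_e^*=\frac12\|\cdot\|^2$.

For $f=(f_e)$ with $f_e\in\mathbb R^K$, let $(Df)_v$ be the net outflow at $v$ of the flow $(\omega_ef_e)$. Define
$$\mathcal L(x,f)=\sum_{v\in V}\langle(Df)_v,x_v\rangle-\sum_e\omega_e\varphi_e^*(f_e)+\lambda\sum_{v\in V^\circ,i}h(x_{v,i})+\langle Z,x\rangle.$$
Its minimizer over $x$ is $x(f)_{v,i}=\big(1+e^{((Df)_{v,i}+Z_{v,i})/\lambda}\big)^{-1}$. The minimum value is $-\Gamma(f)$, where
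$$\Gamma(f)=\sum_e\omega_e\varphi_e^*(f_e)-\sum_{t\in T}\langle(Df)_t,x_t\rangle+\lambda\sum_{v\in V^\circ,i}\ln\!\big(1+e^{-((Df)_{v,i}+Z_{v,i})/\lambda}\big).$$

Let $f_e^*=\nabla\varphi_e(X_u-X_v)$. Then $\|f^*\|_\infty\le C_0$, the vector $f^*$ maximizes $\mathcal L(X,\cdot)$, and $x(f^*)=X$. Since $\mathcal L(\cdot,f)$ is $4\lambda$-strongly convex,
$$-\Gamma(f^*)=\mathcal L(X,f^*)\ge\mathcal L(X,f)\ge-\Gamma(f)+2\lambda\|X-x(f)\|^2.$$
It therefore suffices to make $\operatorname{gap}(f):=\Gamma(f)-\Gamma(f^*)$ at most $\zeta^2/(Kn)$ and return $x(f)$.

We start at $f=0$. Each $\varphi_e^*$ is minimized at $0$, and the vertex terms are $1$-Lipschitz in each entry of $Df$. Hence $\operatorname{gap}(0)=O(\sum_e\omega_e)\le\operatorname{poly}(nU\lambda)$.

**A separable model.** The function $\psi$ is smooth and superlinear, with a positive definite Hessian. So $z(\cdot):=\nabla\psi^*$ is the smooth inverse of $\nabla\psi$. For $a\in\mathbb R^K$, put $s(a)=r(z(a))^{1-1/p}$. Inverting Lemma 7(2) gives
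$$C_0^{-1}s(a)I\preceq\nabla^2\psi^*(a)\preceq(p/\tau)\,s(a)I.$$
It follows that $\|\nabla\ln s(a)\|\le\|\nabla^2\psi^*(a)\|/r(z(a))\le p/\tau$. Thus $s$ changes by at most a constant factor within $\ell_\infty$-distance $1/p$. By Taylor's theorem, there is $\Lambda=\Theta(p)$, with $\Lambda\ge1$, such that whenever $\|a'\|_\infty\le1/p$,
$$\Lambda^{-1}s(a)\|a'\|^2\le\psi^*(a+a')-\psi^*(a)-\langle z(a),a'\rangle\le\Lambda s(a)\|a'\|^2.\tag{2}$$

Given $f$ with $\|f\|_\infty\le C_0$, define the box
$$\mathcal D=\{\xi:\ \|\xi\|_\infty\le1/p,\ \|f+\xi\|_\infty\le C_0\}.$$
Obtain $\Phi_\theta(\xi)$ from $\Gamma(f+\xi)-\Gamma(f)$ by replacing each $\psi^*(f_e+\xi_e)-\psi^*(f_e)$ with $\langle z(f_e),\xi_e\rangle+\theta s(f_e)\|\xi_e\|^2$. By (2), for $\xi\in\mathcal D$,
$$\Phi_{1/\Lambda}(\xi)\le\Gamma(f+\xi)-\Gamma(f)\le\Phi_\Lambda(\xi).$$

We also have $\Phi_\Lambda(\xi/\Lambda^2)\le\Phi_{1/\Lambda}(\xi)/\Lambda^2$. This holds with equality for the replaced terms, and by convexity for the others. Apply it to $\xi=(f^*-f)/(2C_0p)\in\mathcal D$ and use the convexity of $\Gamma$. This gives
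$$\min_{\mathcal D}\Phi_\Lambda\le-\frac{\operatorname{gap}(f)}{2C_0p\Lambda^2}.\tag{3}$$

**Minimizing the model.** Both $\Phi_\Lambda$ and $\mathcal D$ separate over the coordinates $i\in[K]$. For coordinate $i$, let arc $e$ carry $\omega_e\xi_{e,i}$. Add a root with an arc to each $v\in V$ that carries $(D\xi)_{v,i}$. The result is a circulation, and every term of $\Phi_\Lambda$ is a convex function of the flow on one arc.

Since $s(0)=1$, the bound on $\nabla\ln s$ shows that $s(f_e)$ and $\|z(f_e)\|$ are at most $e^{O(p)}$. All flows and Lipschitz constants are therefore at most $\operatorname{poly}(nU\lambda)$.

To evaluate the costs we need $z(f_e)$. It minimizes $\psi(z)-\langle f_e,z\rangle$ on a $K$-dimensional ball of radius $e^{O(p)}$, where this function is $e^{-O(p)}$-strongly convex. The ellipsoid method finds it to $b$ bits in time $\operatorname{poly}(b,p)$.

By Lemma 10 and (3), $K$ circulation computations give $\xi\in\mathcal D$ with
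$$\operatorname{gap}(f+\xi)\le\big(1-\Omega(p^{-3})\big)\operatorname{gap}(f)+\beta.$$
Take $\beta$ to be a sufficiently small inverse polynomial in $nU$. After $O(p^3\log(nU\lambda))$ iterations, the gap is at most $\zeta^2/(Kn)$. ∎

This proves Theorem 6.

## 4 Private Simplex Embedding and Multiway Cut

We now prove the formal version of our upper bounds.

**Theorem 12.** *Fix $\gamma>0$. For every $\varepsilon\in(0,1]$, there is an $\varepsilon$-DP algorithm that, on any graph with nonnegative weights, outputs a multiway cut of expected cost at most*
$$(g_k+\gamma)\,\mathsf{LP}+O_\gamma(n\log k/\varepsilon).$$
*Its expected running time is $(m+n)^{1+o(1)}\operatorname{polylog}(2+w_{\max}+1/\varepsilon)$. No public bound on the largest weight $w_{\max}$ is needed.*

*For $\rho\in(0,1]$, the same holds under $\rho$-zCDP, with additive error $O_\gamma(n\sqrt{(\log k)/\rho})$ and with $\rho$ in place of $\varepsilon$ in the running time.*

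### 4.1 Technical overview

The algorithm of [DMN] solves $O(\log k)$ two-label problems and loses a factor $2$. We also solve $O(\log k)$ problems, but each has a large constant number of labels. Their colorings form an error-correcting code for the terminals.

Theorem 6 gives every vertex a fractional received word. We decode this word into $\Delta_k$ by a map that barely stretches distances, and then round. Neither step looks at the edges.

From now on, $1/\tau\ge10$ is an integer, $\eta=\tau^4/8$ and $K=4/\eta$. Hidden constants depend only on $\tau$.

### 4.2 Decoding a simplex embedding

**Lemma 13.** *In expected time $k^{1+o(1)}$ one can construct $M=O(\log k)$ colorings $c_1,\dots,c_M:[k]\to[K]$ and a map $\mathrm{Dec}:(\mathbb R^K)^M\to\Delta_k$ such that:*

1. *$\mathrm{Dec}(\mathbf e_{c_1(i)},\dots,\mathbf e_{c_M(i)})=\mathbf e_i$ for all $i$.*
2. *$N(\mathrm{Dec}(y)-\mathrm{Dec}(y'))\le(1+4\tau)\frac1M\sum_jN(y^j-y'^j)$.*
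3. *$\mathrm{Dec}(y)$ has $O(1)$ nonzero entries and can be computed in time $2^{O(\sqrt{\log k})}$.*

*Proof.* **The code.** We use a standard concatenated Reed–Solomon code. Put $B=\lceil\sqrt{\log_2k}\rceil$ and $B'=2B/\eta$, and choose a prime $P\in[B'2^B,2B'2^B]$. Since $P^B\ge k$, we can identify each label $i$ with the polynomial $f_i$ over $\mathbb F_P$, of degree less than $B$, whose coefficients are the base-$P$ digits of $i-1$.

Choose $O(\log P)$ inner maps $\chi:\mathbb F_P\to[K]$ so that any two field elements agree under at most an $\eta/2$ fraction of them. By Hoeffding's inequality, random maps succeed with probability at least $1/2$, and we resample until they do.

The colorings are $i\mapsto\chi(f_i(\alpha))$, over all inner maps $\chi$ and all $\alpha\in[B']$. There are $M=O(B^2)=O(\log k)$ of them. Two distinct polynomials agree at fewer than $B=\eta B'/2$ points. Hence two labels agree under at most an $\eta$ fraction of the colorings.

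**Short lists.** The decoder first applies $\pi$ to each $y^j$. By Fact 5, we may therefore assume $y^j\in\Delta_K$. Define the score of label $i$ as $s_i=\frac1M\sum_jy^j_{c_j(i)}$.

Counting colliding pairs shows that any $l$ labels have total score at most $1+\eta l^2/2$. For $\theta\in\{\tau,\tau/2\}$ and $l=2/\theta$, this is less than $2$. So fewer than $2/\theta$ labels have score above $\theta$. The same bound holds for the scores of field elements under the inner code at each point $\alpha$.

The score $s_i$ is the average over $\alpha$ of the inner score of $f_i(\alpha)$. If $s_i>\tau$, that inner score exceeds $\tau/2$ for at least $\tau B'/2\ge B$ points. There are only $O(B)$ point–value pairs with inner score above $\tau/2$. Interpolating through every $B$ of them that have distinct points finds all labels with $s_i>\tau$, in time $2^{O(B)}$.

**The decoder.** Define
$$a_i=\min\{1,(s_i/\tau-1)^+\},\qquad\mu_{j,i}=\prod_{i'\ne i:\ c_j(i')=c_j(i)}(1-a_{i'}),\qquad\tilde s_i=\frac1M\sum_j\mu_{j,i}\,y^j_{c_j(i)}.$$
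Set $x_i=(\tilde s_i-2\tau)^+/(1-2\tau)$ and $\mathrm{Dec}(y)=\pi(x)$.

Only labels with $s_i>\tau$ affect $x$, which proves (3). On the codeword of $i$, every other score is at most $\eta$. Then $\tilde s_i=1$ and $x=\mathbf e_i$, which proves (1).

For (2), let $\bar N=\frac1M\sum_jN(y^j-y'^j)$, and use primes for quantities computed from $y'$. Let $A=\{i:x_i>x_i'\}$. Every $i\in A$ has $s_i>2\tau$ and hence $a_i=1$. In particular, $|A|\le2/\tau$. We have
$$(1-2\tau)\sum_{i\in A}(x_i-x_i')\le\frac1M\sum_j\sum_{i\in A}\mu_{j,i}\,(y^j-y'^j)_{c_j(i)}+\frac1M\sum_j\sum_{i\in A}|\mu_{j,i}-\mu'_{j,i}|.$$

If two labels of $A$ share a color under $c_j$, both have $\mu_{j,i}=0$. So each coordinate of $y^j-y'^j$ has a total coefficient in $[0,1]$, and the first term is at most $\bar N$.

The second term is at most $|A|\,\eta\sum_{i'}|a_{i'}-a'_{i'}|$. This sum has at most $4/\tau$ nonzero summands, each at most $\bar N/\tau$. The second term is thus at most $8\eta\bar N/\tau^3=\tau\bar N$.

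By symmetry, $N(x-x')\le\frac{1+\tau}{1-2\tau}\bar N\le(1+4\tau)\bar N$. Fact 5 now gives (2). ∎

### 4.3 The algorithm for multiway cut: Proof of Theorem 12

Karger et al. [KKS+] proved that rounding schemes of ratio $g_k$ exist. We need a version that can be evaluated quickly, which we prove in Appendix C.3.

**Lemma 14.** *There is a random map $R:\Delta_k\to[k]$ with $R(\mathbf e_i)=i$ and $\Pr[R(x)\ne R(y)]\le(g_k+7\tau)N(x-y)$ for all $x,y$. It can be sampled in time $O(k)$, and evaluated in time linear in the support size of its argument.*

> **Algorithm 2: Private multiway cut, with parameter $\varepsilon_0\in(0,1]$**
>
> 1. **Capping.** Let $U=\max\{2,\ w_{\max}+\mathrm{Lap}(1/\varepsilon_0)+2\ln(n)/\varepsilon_0\}$. Replace each weight by $\min\{w_{uv},U\}$.
> 2. **Solving.** For each coloring $c_j$ of Lemma 13, run Algorithm 1 with privacy parameter $\varepsilon_0$ to obtain $y^j$.
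> 3. **Decoding.** Set $x_v=\mathrm{Dec}(y_v^1,\dots,y_v^M)$ for every vertex $v$.
> 4. **Rounding.** Sample $R$ from Lemma 14, and give $v$ the label $R(x_v)$.

*Proof of Theorem 12.* Capping preserves the neighboring relation, and $w_{\max}$ has sensitivity $1$. The output is therefore a post-processing of $M+1$ adaptively composed $\varepsilon_0$-DP mechanisms. It is $\varepsilon$-DP for $\varepsilon_0=\varepsilon/(M+1)$, and $\rho$-zCDP for $\varepsilon_0=\sqrt{2\rho/(M+1)}$.

Each terminal $t_i$ is decoded to $\mathbf e_i$ and receives label $i$, so the output is feasible. Capping does not increase $\mathsf{LP}$. By Theorem 6 and Lemmas 13 and 14, the expected cost in the capped graph is at most
$$(g_k+7\tau)(1+4\tau)\big((1+6\tau)\mathsf{LP}+O(n/\varepsilon_0)\big).$$
Restoring the original weights adds at most $n^2\,\mathbb E(w_{\max}-U)^+\le1/\varepsilon_0$ in expectation. Choosing $\tau$ small enough in terms of $\gamma$, and using $M=O(\log k)$, gives both error bounds.

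Step 2 makes $O(\log k)$ calls to Algorithm 1. Decoding takes time $n2^{O(\sqrt{\log k})}=n^{1+o(1)}$, and rounding takes time $O(n)$. Averaging over $U$, which has an exponential tail, gives the stated running time. ∎

### 4.4 Information-theoretic lower bound

The pure-privacy bound matches the lower bound of [CDFZ]. For zCDP we use their family of instances with a different edge weight.

**Theorem 15.** *Let $4\le k\le n/2$ and $0<\rho\le1/4$. For every $\rho$-zCDP algorithm, there is a graph with $\mathsf{OPT}=0$ on which its expected cost is at least $\frac n{32}\sqrt{(\ln k)/\rho}$.*

*Proof.* Let $W=\lfloor\sqrt{\ln k/(4\rho)}\rfloor\ge1$. Join each non-terminal $v$ to an independent uniformly random terminal $t_{J_v}$ by an edge of weight $W$. Then $\mathsf{OPT}=0$.

Fix $v$ and the choices of all other vertices. By group privacy, the output has KL divergence at most $\rho W^2\le\frac14\ln k$ from the output on the graph where $v$ is isolated. This bounds the mutual information between $J_v$ and the output.

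By Fano's inequality, $v$ receives label $J_v$ with probability at most $\frac14+\frac{\ln2}{\ln k}\le\frac34$. The expected cost, averaged over the graphs, is therefore at least $(n-k)W/4\ge\frac n{32}\sqrt{(\ln k)/\rho}$. ∎

## A Additional Related Work

The ratio $1.2965$ used in [CDFZ] is due to [SV], and its improvement to $1.2787$ is due to [BHPZ]. We prove no new bound on $g_k$. For large $k$, it is at least $1.2325$ [CM].

Degree-sensitive private primitives appear in work on cut release [FLP+, LM]. In particular, [LM] also uses capped weights and noisy degrees, and exploits multiplicative slack at vertices of large degree. There these ideas control a semidefinite oracle. Here they control the Jacobian in objective perturbation.

## B Differential Privacy Basics

We use the following facts from [DR] and [BS].

* Adding independent $\mathrm{Lap}(b)$ noise to a vector of $\ell_1$-sensitivity $s$ is $(s/b)$-DP.
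* Both privacy notions are preserved by post-processing, and their parameters add under adaptive composition.
* An $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP.
* Under $\rho$-zCDP, inputs joined by $W$ neighboring steps have output distributions with KL divergence at most $\rho W^2$.

## C Missing Proofs

### C.1 Proof of Lemma 7

The first summand of $\psi$ is $\nu(z,1)$, where $\nu(z,t)=(t^q+\sum_Az(A)^q)^{1/q}$ is a norm that is smooth away from the origin. This summand has bounded gradient, and lies between $N(z)$ and $1+(1+\tau)N(z)$. If $r\le2^p$, the second summand is at most $2\tau r\le2\tau(1+2N(z))$, and its gradient has norm at most $4\tau$. This proves (1).

At a point $\xi\ne0$, the Hessian of $\nu$ annihilates $\xi$. It is homogeneous of degree $-1$ and bounded on the unit sphere. The Hessian of the Euclidean norm is the projection onto $\xi^\perp$ divided by $\|\xi\|$. The former is thus at most a constant times the latter. Restricting to $t=1$ gives $0\preceq\nabla_z^2\nu(z,1)\preceq O(1)\nabla^2r(z)$.

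The Hessian of $r^{1+1/p}$ is $(1+1/p)\,r^{1/p}S(z)$, where $S=\nabla^2r+\nabla r\nabla r^\top/(pr)$. Since $\nabla^2r\preceq S$ and $r\ge1$,
$$\tau r^{1/p}S(z)\preceq\nabla^2\psi(z)\preceq O(1)\,r^{1/p}S(z).$$

The matrix $S(z)$ has eigenvalue $1/r$ on $z^\perp$, and eigenvalue $(1-1/p)/r^3+1/(pr)$ along $z$. Both lie in $[1/(pr),1/r]$, which proves (2). Both decrease with $r$, so $S(4z)\preceq S(z)$. Together with $r(4z)\le4r(z)$, this proves (3). ∎

### C.2 Proof of Lemma 10

Let $b$ be an integer that is a sufficiently large constant multiple of $\log(mW/\beta)$. On each arc, take as breakpoints $0$ and the numbers $2^{-j}u$, where $0\le j\le b$ and $u$ is an endpoint of the arc's interval. Let $\bar\varphi\ge\varphi$ be the piecewise-linear interpolant of the arc's cost $\varphi$.

Suppose a breakpoint lies between $t/2$ and $t$. Then convexity and $\varphi(0)=0$ give $\bar\varphi(t/2)\le\varphi(t)/2$. Otherwise $|t|\le W2^{-b}$, and the same inequality holds up to an additive $W^22^{-b}$. Halving an optimal circulation shows that the optimum for the interpolated costs is at most $\Phi^*/2+mW^22^{-b}$.

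Replace each linear piece by an arc whose capacity is the length of the piece. A piece on the positive side gives a forward arc whose cost is the slope. A piece on the negative side gives a backward arc whose cost is minus the slope. By convexity, the cheapest way to send net flow $t$ costs $\bar\varphi(t)$. There are $m'=O(mb)$ new arcs.

Round the capacities down to multiples of $2^{-b}$. In a cycle decomposition of an optimal circulation, removing at most $m'2^{-b}$ units of flow restores feasibility. So the optimum increases by at most $m'^2W2^{-b}$.

Each surviving piece has length at least $2^{-b}$. Hence $O(b)$-bit evaluations approximate its slope, within $2^{-b}$, by a multiple of $2^{-b}$. This changes the cost of any circulation by at most $m'W2^{-b}$.

All these errors sum to at most $\beta$. Scale to integers and apply Theorem 9. ∎

### C.3 Proof of Lemma 14

We first obtain ratio $g_L+6\tau$ for a constant number $L\ge2$ of labels, and then extend to all $k$. In the first three steps, constants may depend on $L$ and $\tau$, but not on the large integer $J$ chosen below.

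**Step 1: Labeling a grid.** Take a finite subset of $\Delta_L$ that contains every $\mathbf e_i$. For any weights on its pairs, some multiway cut costs at most $g_L$ times the cost of the identity embedding. By minimax, as in [KKS+], there is a random labeling that gives $\mathbf e_i$ label $i$ and separates each pair $x,y$ with probability at most $g_LN(x-y)$. A finite linear program finds it.

Let $\mathcal G=2^{-2J}\mathbb Z^L\cap[-2,2]^L$. Apply the preceding paragraph to the image of $\mathcal G$ under $a\mapsto\pi\big((a-\tau\mathbf 1)/(1-2\tau)\big)$. We obtain a random labeling $R_0$ of $\mathcal G$ with
$$\Pr[R_0(a)\ne R_0(a')]\le g\,N(a-a'),\qquad g:=\frac{g_L}{1-2\tau}\le g_L+5\tau.$$
Moreover, $R_0(a)=i$ whenever $\|a-\mathbf e_i\|_\infty\le\tau$.

**Step 2: Interpolation.** Choose independently and uniformly:

* a scale $\sigma\in\{2^{-j}:J<j\le2J\}$;
* a shift $s\in\mathcal G\cap[0,\tau/2]^L$;
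* a threshold $\theta\in(0,1]$.

Given $R_0,\sigma,s$, let $P(x)\in\Delta_L$ be the distribution of
$$R_0\Big(s+\sigma\Big\lfloor x/\sigma+\sum_{i<j}u_{ij}(\mathbf e_i-\mathbf e_j)\Big\rfloor\Big),$$
where the $u_{ij}$ are independent and uniform in $[0,1]$. Its entries are sums of volumes of polytopes of constant complexity, so it can be computed in constant time. Let $R_L(x)$ be the first index at which the prefix sum of $P(x)$ reaches $\theta$. For large $J$, all grid points used here and below lie in $\mathcal G$, and $R_L(\mathbf e_i)=i$.

Any two points of $\Delta_L$ are joined by a path with steps in directions $\mathbf e_i-\mathbf e_j$ whose total $N$-length is their distance. It therefore suffices to treat $y=x+t(\mathbf e_i-\mathbf e_j)$ with $i<j$ and $0\le t\le\sigma$. Shifting the variable $u_{ij}$ by $t/\sigma$ gives
$$P(y)-P(x)=\frac t\sigma\,\mathbb E_a\big[\mathbf e_{R_0(a+\sigma(\mathbf e_i-\mathbf e_j))}-\mathbf e_{R_0(a)}\big]$$
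for a random grid point $a$ independent of $R_0$. Hence $N(P(y)-P(x))$ is always at most $t/\sigma$, and has expectation at most $gt$.

Both distributions use only labels in the window $s+\sigma(\lfloor x/\sigma\rfloor+\{-L,\dots,L\}^L)$. Let $\mathcal B$ be the event that this window contains at least three labels. Outside $\mathcal B$, the threshold separates $x$ and $y$ with probability exactly $N(P(y)-P(x))$. On $\mathcal B$, the probability is at most $L$ times that quantity. Thus
$$\Pr[R_L(x)\ne R_L(y)]\le t\big(g+L\,\mathbb E[\mathbf 1_{\mathcal B}/\sigma]\big).\tag{4}$$

**Step 3: Three labels are rare.** We average over scales, in the spirit of quantitative differentiation [CKN]. Call a three-term arithmetic progression a *zigzag* if its middle label differs from both outer labels. If $a$ and $b$ have different labels and $(a,b,2b-a)$ is not a zigzag, then $2b-a$ has the label of $b$.

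Let $a,b,c$ have three different labels, and suppose that none of the following five reflections is a zigzag.

* The point $2a-b$ has the label of $a$. Reflecting it through $c$ gives $2c-2a+b$, with the label of $c$. Reflecting that through $b$ gives $2a+b-2c$, with the label of $b$.
* The point $2c-b$ has the label of $c$. Reflecting it through $a$ gives $2a+b-2c$, with the label of $a$.

This is a contradiction. So $\mathcal B$ implies a zigzag $(a,a+\sigma v,a+2\sigma v)$ with $a=s+\sigma(\lfloor x/\sigma\rfloor+o)$, for some integer vectors $o,v$ with entries $O(L)$.

Fix $o$ and $v$, and write $\partial(a,b)=\mathbf 1[R_0(a)\ne R_0(b)]$. The indicator of this zigzag is at most
$$\partial(a,a+\sigma v)+\partial(a+\sigma v,a+2\sigma v)-\partial(a,a+2\sigma v).$$
Let $\bar x$ be a point of $\mathcal G$ nearest to $x$, and define
$$\delta(\sigma)=\sigma^{-1}\,\mathbb E_{R_0,s}\,\partial(s+\bar x,s+\bar x+\sigma v)=O(1).$$

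For fixed $\sigma$, the laws of $a$ and $a+\sigma v$ are within total variation distance $O(\sigma)$ of the law of $s+\bar x$. From any fixed starting point, each separation probability above is $O(\sigma)$. The zigzag therefore has probability at most
$$2\sigma\big(\delta(\sigma)-\delta(2\sigma)\big)+O(\sigma^2).$$

Divide by $\sigma$ and average over the $J$ scales. The differences telescope, leaving $O(1/J)$. A union bound over $o,v$ gives $\mathbb E[\mathbf 1_{\mathcal B}/\sigma]=O(1/J)$. For a large enough constant $J$, (4) shows that $R_L$ has ratio at most $\alpha:=g_L+6\tau\le3$.

**Step 4: Many labels.** Let $L=\lceil e^{8/\tau}\rceil$. If $k\le L$, use $R_k$. Otherwise choose a uniformly random map $\phi:[k]\to[L]$, and a threshold $\vartheta\in[1/L,1]$ with density $1/(\vartheta\ln L)$.

Let $x^\phi\in\Delta_L$ be obtained by summing the coordinates of $x$ with the same image under $\phi$. Define $R(x)$ as the least $i$ with $x_i\ge\vartheta$ and $\phi(i)=R_L(x^\phi)$, or as $1$ if there is none. Then $R(\mathbf e_i)=i$, and the time bounds hold.

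Fix $i$. If $x_i=0$, then $x^\phi$ is independent of $\phi(i)$, so $\Pr[R_L(x^\phi)=\phi(i)]=1/L$. In general, moving the mass $x_i$ to another coordinate shows that this probability is at most $1/L+\alpha x_i$.

Suppose $R(x)\ne R(y)$. One possibility is $R_L(x^\phi)\ne R_L(y^\phi)$, which has probability at most $\alpha N(x-y)$. Otherwise both equal $\phi(i)$ for some $i$ such that $\vartheta$ lies between $x_i$ and $y_i$. Writing $z_i=\min\{x_i,y_i\}$, this second event has probability at most
$$\sum_i\Big(\frac1L+\alpha z_i\Big)\frac{|x_i-y_i|}{\max\{z_i,1/L\}\ln L}\le\frac{2(1+\alpha)}{\ln L}\,N(x-y)\le\tau N(x-y).$$
The total ratio is at most $g_L+7\tau\le g_k+7\tau$. ∎
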